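# Perturbed Learning Automata in General Finite Games: Exact Convergence from Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how much can be achieved by perturbing a linear reward-inaction automaton with a function of its own state alone. Fix the number of agents, their numbers of actions (at least three each), step sizes $1/(k^\nu+1)$ with $1/2<\nu\le1$, and a bound $\lambda>0$ on the probability of a tremble. Normalize payoffs to an interval $[b,b+1]$, with $b$ large compared with $1/\lambda$. We construct time-invariant local perturbation functions, the same for all games of this format, under which the strategies converge almost surely to an exact Nash equilibrium, in every game and from Lebesgue-almost every initial state. The limit is a proper equilibrium, and in almost every game no other equilibrium Pareto dominates it. No potential function or nondegeneracy is assumed, and payoffs may be noisy. This is an existence theorem: the functions are Borel but highly discontinuous, and no useful rate is obtained. For two agents with equally many actions, we show that continuous perturbations cannot achieve it and that "almost every initial state" cannot be replaced by "every interior initial state."

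## I. INTRODUCTION

A learning automaton is among the simplest agents that can be placed in a game. Its whole state is a probability vector over its actions, which it moves toward the action just played in proportion to the payoff received [2]. A basic question is whether such agents can learn a Nash equilibrium.

Without modification, they may lock into action profiles that are not equilibria [3]. Chasparis, Shamma and Rantzer [1] proposed a remedy: each agent trembles according to a *local* state-dependent perturbation, one that sees only that agent's state. Given a Lyapunov function and a nondegeneracy condition, they obtained almost sure convergence to a neighborhood of the Nash equilibria, in particular for a class of potential games. They contrasted their perturbations with globally state-dependent ones, which have great power to select equilibria [4]. Later work on automata treats stochastic stability and coordination games [5], weakly acyclic games with aspiration levels [6], and artificial barriers in bimatrix games [7].

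For general games there are well-known obstacles. Smooth uncoupled dynamics on the strategy space cannot always stabilize even a unique equilibrium [8]; see also [9], [10]. The convergent dynamics of [11], [12] are built from the payoffs of all agents. Payoff-based rules that reach equilibrium rely on explicit memory and testing phases [13]–[15]. Among these, Germano and Lugosi [14] obtain almost sure convergence to an exact equilibrium in generic games.

We show that local perturbations alone suffice in every finite game (Theorem 8.1). The recursion and the step sizes are those of [1]. The only change is that the distribution of a tremble, as well as its probability, may depend on the agent's state. Each agent needs at least three actions, and a large constant is added to the payoffs. Both conditions can be met by passing to an equivalent game. From almost every initial state, the strategies then converge almost surely to a proper equilibrium. We are not aware of an earlier payoff-based rule, with or without memory, that converges to a proper equilibrium in every finite game.

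The proof rests on two observations.

- A change of the perturbation on a set of very small volume goes unnoticed for a long time. It still takes control of an agent held at one point once the steps are small enough. The step size therefore acts as a common clock, and the fine position of the state acts as memory.
- A set of arbitrarily small volume can recapture an agent from anywhere, whatever the other agents do. This yields probability one.

The resulting functions encode a protocol, designed jointly for the agents, and are not proposed as a practical algorithm. Theorem 8.2 shows that irregularity is unavoidable.

Several ingredients have precedents. Computation was embedded in low-dimensional dynamics in [18], and the view of play as communication appears in [17]. Enlarging a set of searching agents until the rest are unaffected is an idea found in [14], [16]. The polytopes used to obtain properness come from [20].

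Sections II and III give the terminology and the learning scheme. Section IV collects drift estimates and reduces the problem to a time-varying one. Section V shows how an agent can be moved and made to measure its payoffs, and Section VI treats recovery from arbitrary states. Section VII selects and estimates an equilibrium. Section VIII proves the main theorems, and Section IX concludes.

*Notation:*

- $|\cdot|$ is the Euclidean norm, and $B(q,r)$ is a closed ball.
- $e_a$ is the $a$th unit vector. Logarithms, exponentials and inequalities of vectors are taken entrywise.
- $\mathbb E_k$ is expectation conditional on the history before play at step $k$.
- $c$ and $C$ are positive constants. They may depend on objects already constructed, but not on the game.

## II. TERMINOLOGY

*1) Game:* The agents are $\mathcal I=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has an action set $\mathcal A_i$ of size $m_i\le m$ and a payoff function $R_i$ on $\mathcal A=\prod_i\mathcal A_i$. Its strategies form the simplex $\Delta_i$, with barycenter $o_i$. At a strategy profile $\sigma$, the expected payoff of action $a$ is $U_{ia}(\sigma)$, and $u_i=\sum_a\sigma_{ia}U_{ia}$.

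*2) Equilibrium:* A profile is a *Nash equilibrium* if $U_{ia}\le u_i$ for all $i,a$. A completely mixed profile is *$\eta$-proper* if $U_{ia}<U_{ia'}$ implies $\sigma_{ia}\le\eta\,\sigma_{ia'}$. A *proper equilibrium* is a limit of $\eta$-proper profiles as $\eta\downarrow0$. It is a trembling-hand perfect Nash equilibrium [19].

*3) Semialgebraic maps:* We use three standard facts [22].

- Sets defined by first-order formulas over the ordered field of reals are semialgebraic.
- A bounded semialgebraic function of one variable has one-sided limits.
- The domain of a semialgebraic map is a finite union of cells on which the map is continuous. It is therefore a countable union of compact sets on each of which the map is continuous.

## III. PERTURBED LEARNING AUTOMATA

### A. The scheme

At each step $k\ge k_0$, the agents independently draw actions $\alpha_i(k)$ from $\sigma_i(k)=S_i(x_i(k))$ and update

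$$x_i(k+1)=x_i(k)+\epsilon(k)\tilde R_i(k)\,[e_{\alpha_i(k)}-x_i(k)],\qquad \epsilon(k)=\frac1{k^\nu+1},\tag{1}$$

where $\nu\in(1/2,1]$. The measured payoff $\tilde R_i(k)$ is a function of $\alpha(k)$ and of an independent i.i.d. noise variable. Its mean given $\alpha(k)$ is $R_i(\alpha(k))$. The noise may be absent.

*Definition 3.1 (Local perturbation):* Fix $\lambda\in(0,1)$. A local perturbation is a profile of Borel maps $S_i:\Delta_i\to\Delta_i$ with $S_i(x)\ge(1-\lambda)x$.

Thus an agent follows $x_i$ with probability at least $1-\lambda$, and otherwise trembles in a way determined by $x_i$. In [1] the tremble is uniform.

*Assumption 3.1 (Format):* Every $m_i\ge3$. Measured payoffs lie in $[b,b+1]$, where $b\ge10^5nm^3/\lambda$. Also, $\epsilon(k_0)(b+1)\le1/2$.

This assumption is in force except in Theorem 8.2. Bounded payoffs can always be rescaled and shifted into this range. An agent with two actions can list one of them twice, and proper equilibria of the enlarged game project to proper equilibria of the original.

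### B. Logarithmic coordinates

Let $H_i$ be the space of vectors in $\mathbb R^{m_i}$ with zero sum, so that $\dim H_i\ge2$. Let $\Pi$ be the orthogonal projection onto $H_i$, and write $\Lambda x=\Pi\log x$. Interior states remain interior, so we may define

$$y_i=\Lambda x_i,\qquad w_i=\Lambda\sigma_i-y_i,\qquad g_i(\sigma)=\Lambda U_i(\sigma).$$

We abbreviate $g_i(\sigma(k))$ to $g_i(k)$, and allow the arguments of $g_i$ to be given in logarithmic coordinates. Put

$$\tau_0=\frac{\lambda}{1000m},\qquad h(\tau)=\frac{\tau}{100m},\qquad\kappa=h(\tau_0).$$

Any choice with $|w_i|\le2\tau_0$ satisfies $\sigma_i\ge(1-\lambda)x_i$.

**Lemma 3.1 (Increments):** *We have $|g_i|\le\kappa$ and*

$$|g_i(\sigma)-g_i(\sigma')|\le\kappa\max_j|\Lambda\sigma_j-\Lambda\sigma_j'|.\tag{2}$$

*While $y_i$ lies in a given bounded set, its increments are at most $C\epsilon(k)$. If also $|w_i(k)|\le2\tau_0$, then for some $\gamma_k\in[b/2,2b]$,*

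$$\mathbb E_k[y_i(k+1)-y_i(k)]=\epsilon(k)\gamma_k\,\Pi\exp(w_i(k)+g_i(k))+O(\epsilon(k)^2).\tag{3}$$

*Proof:* The entries of $U_i$ lie in $[b,b+1]$. Each changes by at most the sum of the total variation distances between $\sigma_j$ and $\sigma_j'$, and each such distance is at most $|\Lambda\sigma_j-\Lambda\sigma_j'|$. Since $n\sqrt m/b\le\kappa$, the first two claims follow.

By (1), the increment of $\log x_{ia}$ is $O(\epsilon)$, with mean $\epsilon(\sigma_{ia}U_{ia}/x_{ia}-u_i)+O(\epsilon^2)$. Finally, $\sigma_{ia}U_{ia}/x_{ia}=\gamma_k\exp(w_{ia}+g_{ia})$, where $\gamma_k$ is the geometric mean of the entries of $U_i$ divided by $\sum_a x_{ia}e^{w_{ia}}$. ∎

A *setting* is a pair $(f,\tau)$ with $f\in H_i$, $|f|\le\tau_0$ and $0<\tau\le\tau_0$. We call $\tau$ its *authority*. To *steer* in a direction $v$ with $|v|\le1$ is to take $w_i=f+\tau v$.

The setting is *adequate* at step $k$ if $|f+g_i(k)|\le\tau/10$. In that case the mean increment (3) equals

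$$\epsilon(k)\gamma_k\,[\tau v+f+g_i(k)+\theta_k]+O(\epsilon(k)^2),\qquad|\theta_k|\le2\tau^2.\tag{4}$$

The *strong* setting $(0,\tau_0)$ is always adequate.

## IV. BACKGROUND CONVERGENCE ANALYSIS

The *length* of a period means the sum of its step sizes.

### A. Drift estimates

**Lemma 4.1 (Fluctuations):** *Let $Z_k$ be adapted, with $|Z_{k+1}-Z_k|\le C\epsilon(k)$.*

*(a) Let $\chi>0$. If $K$ is large, then outside an event of probability $\chi$, the change of $Z$ over every period after $K$ is within $\chi$ of the sum of its conditional mean increments.*

*(b) Suppose the mean increments are at most $-c\epsilon(k)$ from step $k_1$ until a stopping time. Up to that time, $Z$ exceeds $Z_{k_1}+t$ with probability at most $\exp(-c't/\epsilon(k_1))$, and it never exceeds $Z_{k_1}$ with probability at least $c'$. Here $c'>0$ depends only on $c$ and $C$.*

*Proof:* Part (a) follows from Doob's inequality, since $\sum\epsilon(k)^2<\infty$.

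For (b), assume $c\le C$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ shows that $\exp(cZ_k/(C^2\epsilon(k_1)))$ is a supermartingale up to the stopping time. This gives the first bound. The first increment is at most $-c\epsilon(k_1)/2$ with probability at least $c/(2C)$. Applying the first bound after that step gives the second. ∎

A *cone* is a function $\text{const}+\|y-z\|$, where the norm comes from an inner product. It is *round* if the norm is a multiple of $|\cdot|$.

A *landscape* $V$ is a minimum of finitely many cones such that each cone, at its own center, is either strictly below all the others or strictly above one of them. Centers of the first kind are *sinks*. To *descend* $V$ is to steer along the negative unit gradient of the first cone attaining the minimum, with $v=0$ at sinks.

**Lemma 4.2 (Descent):** *Fix a landscape $V$, a bounded set, and $\tau,\chi>0$. After a sufficiently late step, and outside an event of probability $\chi$, the following holds in every period during which the agent lies in that set and descends $V$ with adequate settings of authority at least $\tau$. The value $V(y_i)$ never rises by more than $\chi$. After a bounded length of time, the agent is and remains within $\chi$ of a sink.*

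*Proof:* Outside given neighborhoods of the sinks, a cone attaining the minimum is evaluated away from its center. It bounds $V$ from above. By (4), the mean increment of $V$ there is at most $-c\epsilon(k)$ for large $k$. Near a sink, $V$ is a single cone, and its small sublevel sets are small neighborhoods of that sink. Apply Lemma 4.1(a), with a sufficiently small tolerance, to the increments made from the bounded set. ∎

**Lemma 4.3 (State follows strategy):** *Let $p$ be a Nash equilibrium. Almost surely, $\sigma(k)\to p$ implies $x(k)\to p$.*

*Proof:* The mean increment of $x_{ia}$ is $\epsilon(k)(\sigma_{ia}U_{ia}-u_ix_{ia})$, and its martingale part converges. Since $u_i\ge b$ and $\sum\epsilon(k)=\infty$, the limit of $x_{ia}$ is $p_{ia}U_{ia}(p)/u_i(p)=p_{ia}$. ∎

### B. Removing the dependence on time

A *schedule* consists of steps $K_1<K_2<\cdots$ and local perturbations $S^0,S^1,\dots$, with $S^j$ used during $[K_j,K_{j+1})$. Its $j$th *edit* changes the rule on the sets $D_{ij}=\{S_i^j\ne S_i^{j-1}\}$. The schedule is *thin* if the normalized volume of each $D_{ij}$ is at most

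$$\frac{2^{-j}}{nK_j\,(2^m|\mathcal A|)^{K_j}}.\tag{5}$$

**Proposition 4.1 (Thin schedules):** *For every thin schedule there is a time-invariant local perturbation $S$ with the following property. Suppose that in some game the scheduled process, started at any $K_j$ from any interior state, satisfies $\sigma(k)\to p$ almost surely. Then under $S$, from almost every initial state, $\sigma(k)\to p$ almost surely.*

*Proof:* If $x$ lies in finitely many $D_{ij}$, let $S_i(x)$ be the eventual value of $S_i^j(x)$. Otherwise let $S_i(x)=x$.

Draw the initial state uniformly. For fixed noise and a fixed action history, $x_i(k)$ is the image of $x_i(k_0)$ under a homothety of ratio at least $2^{-k}$. Summing over histories gives

$$\mathbb P[x_i(k)\in D]\le(2^m|\mathcal A|)^k\operatorname{vol}(D).$$

Hence, with probability at least $1-2^{-J}$, no $D_{ij}$ with $j>J$ is visited before $K_j$. On that event, the process coincides with the one that uses $S$ before $K_J$ and the schedule afterward. Let $J\to\infty$ and apply Fubini's theorem. ∎

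We start from $S_i^0(x)=(1-\lambda)x+\lambda o_i$ and build a schedule by alternating waits and edits. To satisfy (5), it suffices that each edit can be given arbitrarily small volume *after its time has been fixed*. All edits concern bounded sets in $H_i$, and volume may be measured there.

Two conventions apply in Sections V–VII.

1. Each probabilistic estimate has an exceptional event. We wait long enough that the $j$th such event has probability at most $2^{-j}$, uniformly over games, noise laws and starting states. Statements are asserted outside these events. Almost surely, only finitely many of them occur.
2. Adequacy for one agent depends on the positions of the others. The estimates are applied by induction on $k$: the asserted positions up to step $k$ give adequacy up to step $k$, which gives the positions at step $k+1$.

## V. STATIONARY POINTS AS MEMORY

A *site* of agent $i$ is a point $q\in H_i$, together with a setting $(f,\tau)$ and a radius $\rho\le\tau$, such that the current rule on $B(q,\rho)$ is descent of $|y-q|$ with that setting. We maintain a finite list of sites for each agent, with disjoint balls. The agent *occupies* a site if it is within $\rho/100$ of it. The *nominal strategy* of the site is $\pi_i=q+f$. On its ball,

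$$|\Lambda\sigma_i-\pi_i|\le2\tau.\tag{6}$$

While the setting is adequate, an occupant stays within $\rho/50$ of $q$ and approaches it. We may therefore reduce radii at will after a wait. We may also *reset* a site, by giving a tiny ball around $q$ a new setting. If both settings are adequate, the agent occupies the reset site after a wait.

**Lemma 5.1 (Moves and forks):** *Each of the following operations on a site $q$ takes two edits and some waiting, and preserves the setting. The conclusions hold if the agent occupies $q$ and the setting remains adequate.*

*(a) Suppose the line through $q$ and $q'$ misses the balls of the other sites. Then $q$ can be replaced by a site at $q'$, which the agent comes to occupy. Meanwhile, $|y_i-q|\le2|q'-q|$.*

*(b) Let $\ell$ be a unit vector. Then $q$ can be replaced by two sites $q_\pm$ in its ball. The agent stays in the ball and comes to occupy one of them. If $\pm\langle f+g_i(k),\ell\rangle\ge h(\tau)/2$ throughout, it occupies $q_\pm$.*

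*Proof:* In (a), reduce $\rho$ below $|q'-q|$. Put $r=\rho/10$ and $z=q+rd$. Here the unit vector $d$ points toward $q'$ in (a), and is orthogonal to $\ell$ in (b). Let $V_0=|y-q|$, and define $V_1$ as follows.

- In (a), take a cone centered at $q'$ with value $-4r$ at $z$, slope $30$ along $d$, and a very large slope across $d$. Let $V_1$ be its minimum with a slightly deeper and much steeper round cone centered at $q'$.
- In (b), let $\beta=1/(2000m)$, let $\delta$ be very small, and put $q_\pm=z\pm\beta\delta\ell$. Let $V_1=\min(V_+,V_-)$, where $V_\pm=-4r+(r/\delta)|y-q_\pm|$.

In both cases $V_1(z)<-3r$, and $V_1>\rho$ on $B(q,r/2)$. The set $\{V_1\le\rho\}$ has arbitrarily small volume and misses the other balls. The first edit makes the rule on $\{V'\le\rho\}$ descent of $V'=\min(V_0,V_1)$. This does not affect the agent. Wait until it is very close to $q$ and Lemma 4.2 applies to $V'$.

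The second edit adds a cone $V_2$ centered at $z$, with value $-3r$ there, slope $2$ along $d$, and a very large slope across $d$. Since $V_2\ge2|y-q|-5r$, the rule changes only on a thin set on which $V'<5r$. Wherever $5r\le V'\le\rho$, the agent still descends $V'$. It therefore never reaches $V'=6r$, however thin the second edit is.

We have $V_2(q)=-r<V_0(q)$ and $V_1(z)<V_2(z)$. Thus the sinks of $\min(V',V_2)$ are those of $V_1$. After a further wait, Lemma 4.2 brings the agent to one of them.

It remains to determine the outcome in (b). By symmetry, consider the positive sign, and let $s=\langle y_i-q,\ell\rangle$. When $s\le0$, descent of $V_0$, $V_2$ or $V_+$ has a nonnegative component along $\ell$. Outside $B(z,\delta/3)$, descent of $V_-$ has component at least $-4\beta$ when $s\le0$. Moreover,

$$h(\tau)/2-4\beta\tau-2\tau^2>0.$$

By (4), $s$ thus has positive drift whenever $s\le0$, until the agent first enters $B(z,\delta/3)$. By Lemma 4.1(a), $s\ge-\chi$ until then. The wait before the second edit makes $\chi$ as small as desired relative to $\delta$.

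Inside $B(z,0.9\delta)$, only $V_\pm$ can attain the minimum, and $V_+$ does so when $s>0$. Consider the last passage from radius $0.9\delta$ to radius $\delta/3$ before that first entry. It has length at least $c\delta$, and during it $s$ has positive drift whenever $s<\beta\delta$. Hence $s\ge c'\delta$ at its end.

Afterward, descent of $V_1$ keeps the agent in $B(z,0.9\delta)$, and the positive drift on $0<s<\beta\delta$ keeps $s$ positive. The agent therefore ends at $q_+$. ∎

Fix an orthonormal basis of each $H_i$. Given a nominal profile $\pi$, the agents in a set $F$ are *locked at authority $\tau$* if each $i\in F$ occupies a site of authority $\tau$ and nominal strategy $\pi_i$, and every coordinate of $f_i+g_i(\pi)$ has absolute value at most $3h(\tau)$.

**Proposition 5.1 (Tracking):** *Let $F$ be locked at authority $\tau$, and let every other agent keep $\Lambda\sigma_j$ within $2\tau$ of a fixed $\pi_j$. Let $\tau'\in[0.9\tau,\tau]$. Assign to each site a target within $\tau/5$ of its nominal strategy. Finitely many operations leave $F$ locked at authority $\tau'$, with nominal strategies arbitrarily close to the targets. Throughout, (6) holds for the original $\pi$.*

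*Proof:* Write $h=h(\tau)$ and reduce all radii below $h$. Treat the sites one at a time, as follows.

1. Fork successively along every basis vector $\ell$.
2. Reset each resulting site to $(f',\tau')$. Here $f'$ is obtained from $f$ by subtracting $h\ell$ for each outcome $+$ and adding $h\ell$ for each outcome $-$. Discard sites with $|f'|>\tau_0$, which a locked agent does not reach.
3. Move each site so that its nominal strategy is close to the target. The distance is at most $\tau/4$. Since $\dim H_i\ge2$, a generic endpoint gives a line that misses the other sites, and it misses their balls once the radii are reduced.

These operations preserve (6). By (2), $|g_i(k)-g_i(\pi)|\le2\kappa\tau\le h/2$. Both the old and the new settings are therefore adequate.

If a coordinate of $f_i+g_i(\pi)$ has absolute value at least $h$, the fork reports its sign correctly. Hence all coordinates of $f_i'+g_i(\pi)$ lie in $[-2h,2h]$. The change of $\pi$ adds at most $h/2$, and $2.5h\le3h(\tau')$. ∎

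By repetition, locked agents can lower their common authority and follow prescribed segments in the interiors of their simplices. In particular, they can make a *query* of any accuracy $\xi$. Each agent travels to a chosen interior strategy $p_i$, and then $-f_i$ is within $\xi$ of $g_i(p)$.

A site determines the fork outcomes that led to it. The next query may therefore depend arbitrarily on the agent's earlier answers. There are finitely many sites at each stage, so a common finite number of repetitions serves all of them.

## VI. RECOVERY FROM ARBITRARY STATES

After an exceptional event, an agent may be stranded in an old region of small authority, where Lemma 4.2 gives no information. We must recover it without disturbing a run in which nothing has gone wrong.

### A. Moats and drainage

A *moat* around a site is built as follows. On the sphere $|y-q|=\rho/2$, choose a finite $W/2$-dense set, where $W\ll\rho$. Let $\Psi$ be the distance to this set, minus $W$. On $\{\Psi\le0\}$, which has volume $O(W)$, prescribe strong descent of $\Psi$. After a wait, we call the moat *active*. From then on, an agent that reaches $\{\Psi\le-W/4\}$ is *caught*.

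**Lemma 6.1 (Moats):** *(a) An agent that crosses the sphere of an active moat is caught. It then stays in $\{\Psi\le-W/8\}$ as long as that set is not edited.*

*(b) For every $T$, a sufficiently long wait with unedited active moats contains a quiet period of length $T$. This means a period in which no agent that remains uncaught is in any of the moats.*

*Proof:* On the sphere, $\Psi\le-W/2$, so (a) follows from Lemma 4.2.

By Lemma 4.1(b), each sojourn in a moat leads to the agent being caught with conditional probability at least $c$. The number of unsuccessful sojourns is thus bounded with high probability. Each has bounded length, by Lemma 4.1(a). ∎

**Lemma 6.2 (Drainage):** *Suppose each site is either strong or surrounded by an active moat. One edit, followed by a wait, produces additional strong sites with the following properties. The rule is unchanged inside the spheres and near the old strong sites. An agent that is caught, or is outside all the spheres, at the time of the edit comes to occupy a strong site, whatever the other agents do.*

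*Proof:* Consider one agent. Let $\Psi_0$ be the minimum of its moat functions and of $|y-q|-\rho$ over its strong sites. Choose a cube $G$ whose interior contains all previously edited sets and also $\{\Lambda x:\min_ax_a\ge1/(3m)\}$. Let $y^1,y^2$ be two orthonormal coordinates, with $y^2$ a positive multiple of the log-ratio of the probabilities of actions 1 and 2.

Choose a step $K$ much later than the edit, and put

$$\epsilon=\epsilon(K),\qquad L=\log K,\qquad W'=\epsilon L^2.$$

Take $\partial G$ and the parts of the sections $G\cap\{y^1\in\epsilon L^3\mathbb Z\}$ that lie outside the spheres. Choose a finite $W'/2$-dense subset of their union. Let $\Psi$ be the minimum of $\Psi_0$ and the cones $|y-z|-W'$ centered at these points. A slight adjustment of $W'$ removes ties at centers.

The edit has two parts, both with the strong setting.

- On $\{\Psi\le0\}$, descend $\Psi$.
- In the rest of $G$ outside the spheres, create *channels* $\operatorname{dist}(y^2,\epsilon L^{2/3}\mathbb Z)\le\epsilon L^{1/3}$. In a channel, steer with component $1/\sqrt2$ in the direction of increasing $y^1$ and component $1/\sqrt2$ toward the midplane.

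The edited volume is $O(L^{-1/3})$, so it can be made arbitrarily small. Nothing changes where $\Psi_0<-W'$. For large $K$, this gives the first assertion and preserves Lemma 6.1(a). A caught agent then converges to a moat center. It suffices to consider an agent outside the spheres.

Call the agent *deep* if $\Psi\le-W'/4$. Crossing a sphere, a section or $\partial G$ after step $K$ makes it deep. Where $-W'/2\le\Psi\le0$, the relevant center is at distance at least $W'/2\gg\epsilon$. The mean increment of $\Psi$ there is at most $-c\epsilon(k)$ for $k\ge K$, with $c$ independent of $K$.

Apply Lemma 4.1(b) at each possible starting step of an escape. The probability that the agent becomes deep after $K$ and later leaves $\{\Psi\le0\}$ is at most

$$\sum_{k\ge K}\exp(-cW'/\epsilon(k)),$$

which tends to zero as $K\to\infty$. By Lemma 4.2, it remains only to show that the agent becomes deep.

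Suppose first that it lies in $G$ at step $K$. Divide $[K,2K]$ into blocks of $\lceil2L^4\rceil$ steps. In each block, consider the following sequence of events, passing directly to the third if $\{\Psi\le0\}$ is met earlier.

1. The agent repeats action 1 until $y^2$ is within $C\epsilon$ of a midplane. Each repetition increases $y^2$ by between $c\epsilon$ and $C\epsilon$, and has probability at least $c$, since $S(x)\ge(1-\lambda)x$. This event has probability at least $\exp(-CL^{2/3})$.
2. The channel carries it to $\{\Psi\le0\}$ within $L^4$ steps. By (4) and Lemma 4.1(b), the chance of leaving sideways is $O(L^4e^{-cL^{1/3}})$. The forward drift over $L^4$ steps is at least $c\epsilon L^4$, with fluctuations of order $\epsilon L^2$, while sections are $\epsilon L^3$ apart. The conditional probability thus tends to one.
3. It becomes deep within $L^3$ further steps. By Lemma 4.1(b), it becomes deep before leaving $\{\Psi\le0\}$ with probability at least $c$. One of these two outcomes occurs within $O(L^2)$ expected steps. The conditional probability is therefore at least $c/2$.

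Each of about $K/(2L^4)$ blocks succeeds with conditional probability at least $\exp(-CL^{2/3})$. The probability that all fail tends to zero.

Suppose instead that the agent lies outside $G$. As in Lemma 6.1(b), it either becomes deep or spends a long period outside $G\cup\{\Psi\le0\}$. There the rule is $S^0$. Whenever $x_{ia}\le1/(2m)$, its mean increment is at least

$$\epsilon(k)\,[b\lambda(1/m_i-x_{ia})-x_{ia}]\ge c\epsilon(k).$$

Within a bounded length of time, all entries would exceed $1/(3m)$, placing the agent in $G$. Hence it becomes deep in this case too.

Take all sinks of $\Psi$ as strong sites. ∎

### B. Restoring the lock

**Proposition 6.1 (Repair):** *Let $M=1500m^2$. Suppose all sites have authority $\tau$, and $\tau^*=M^{n+1}\tau\le\tau_0$. There is a finite sequence of operations after which all agents are locked at authority $\tau^*$, whatever their starting states. If they start locked with nominal profile $\pi$, then $\pi$ is unchanged and $|\Lambda\sigma_i-\pi_i|\le2\tau^*$ throughout.*

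*Proof:* Call the given sites *ordinary*. Perform $n+1$ rounds, each as follows, where $\tau$ now denotes the current authority of the ordinary sites.

1. Choose the lines needed in step 2 so that they miss the ordinary sites. Reduce the radii so that they also miss the balls. Build and activate a moat around every ordinary site.
2. For each $\alpha\in\mathcal A$ in turn, move all strong sites of each agent $i$ to places where $\sigma_{i\alpha_i}\ge1-1/(10n)$. Then wait long enough to include a long quiet period.
3. Reset each ordinary site from $(f,\tau)$ to $(f,M\tau)$, using a ball well inside its moat.
4. Build and activate a second moat in the new ball. Wait long enough to include a long quiet period.
5. Apply Lemma 6.2, using the second moats.

Let $F$ be the set of agents occupying strong sites at the start of a round. It never decreases, because the strong setting is always adequate. Call a choice of ordinary sites for the agents outside $F$ *immune at $\tau$* if every coordinate of

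$$f_j+g_j(\sigma_F,\pi_{-F}),\qquad j\notin F,$$

has absolute value at most $3h(\tau)$, for all $\sigma_F$.

Suppose the agents outside $F$ occupy sites that are immune at the current authority. Throughout the round,

$$|f_j+g_j(k)|\le3\sqrt m\,h(\tau)+2\kappa M\tau\le\tau/10.$$

They therefore keep their sites in this round and in all later ones. The case $F=\emptyset$ proves the last assertion.

In general, there is a round in which $F$ does not grow. We show that the agents outside $F$ occupy immune sites at its end.

By Lemma 6.2, each $j\notin F$ is uncaught and inside a second sphere when step 5 begins. By Lemma 6.1(a), it has been inside that sphere since the second moat became active. Applying the same lemma to the first moat shows that it was uncaught and inside the corresponding first sphere throughout step 2. Let $f_j,\pi_j$ refer to this site.

Fix $j\notin F$ and two actions $a,a'$. With the agents outside $F$ at their nominal strategies, define

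$$\phi(\sigma_F)=e^{f_{ja}}U_{ja}-e^{f_{ja'}}U_{ja'},\qquad D(\sigma_F)=(f_j+g_j)_a-(f_j+g_j)_{a'}.$$

By the mean value theorem, $\phi$ equals $D$ times a factor in $[b/2,2b]$. Since $\phi$ is multi-affine, the maximum $\phi^*$ of $|\phi|$ is attained at a pure profile $\alpha_F$. Exchanging $a$ and $a'$ if necessary, assume $\phi(\alpha_F)=\phi^*$.

During the corresponding quiet period in step 2, the agents in $F$ play $\alpha_F$ with probability at least $0.9$. Hence $\phi(\sigma_F(k))\ge0.8\phi^*$.

Suppose $D(\sigma_F(k))>3\tau$ throughout that period. By (2) and (6), we would have

$$(w_j+g_j(k))_a-(w_j+g_j(k))_{a'}\ge\tau/2.$$

By (3), $y_{ja}-y_{ja'}$ would then drift upward at a positive rate. For a sufficiently long quiet period, this is incompatible with staying inside the sphere.

Consequently $0.8\phi^*\le6b\tau$, and so $|D|\le15\tau$ for every $\sigma_F$. This holds for every pair of actions, and $f_j+g_j$ has zero sum. Thus

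$$|f_j+g_j(\sigma_F,\pi_{-F})|\le15m\tau=h(M\tau).$$

The sites are immune at $M\tau$. During the quiet period of step 4, their settings are therefore adequate. The agents outside $F$ come to occupy them, and keep them thereafter.

After the last round, the agents in $F$ are locked at authority $\tau_0$, since $f_i=0$ and $|g_i|\le h(\tau_0)$. Apply Proposition 5.1 repeatedly to the strong sites and their successors, lowering their authority to $\tau^*$. Immunity keeps the other agents in place. All agents are then locked at $\tau^*$. ∎

## VII. EQUILIBRIUM SELECTION

### A. Admissible selections

Agent $j$ *influences* agent $i$ if $g_i$ depends on $\sigma_j$. Let $\mathcal N_i$ consist of $i$ and all agents with a directed path of influence to $i$.

*Definition 7.1 (Admissible selection):* An admissible selection is a semialgebraic map $E$ assigning a Nash equilibrium to each game of the given format, such that $E_i(R)$ is determined by $\mathcal N_i$ and the functions $(g_j)_{j\in\mathcal N_i}$.

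**Lemma 7.1 (Proper selection):** *There is an admissible selection that is proper in every game and Pareto undominated among Nash equilibria in almost every game.*

*Proof:* For $0<\eta<1$, let $P_i^\eta$ be the convex hull of the permutations of the probability vector proportional to $(1,\eta,\dots,\eta^{m_i-1})$. Restrict each agent to $P_i^\eta$. Every optimal vertex ranks better actions higher, so equilibria of the restricted game are $\eta$-proper [20]. Best replies depend only on $g_i$.

Process the strongly connected components of the influence graph in topological order. For each component, take the lexicographically least restricted equilibrium of its agents, given the strategies already chosen upstream. The resulting profile is semialgebraic in $(R,\eta)$. Its limit as $\eta\downarrow0$ is an admissible proper selection.

Call a game *identifiable* if its influence graph is complete and each $g_i$ determines $R_i$ up to a positive factor. In such a game, take the lexicographically least maximizer of $\prod_i u_i$ over the Nash equilibria, and select it instead if it is proper. This preserves admissibility.

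In almost every game, the graph is complete and the multilinear forms $U_{i1},U_{i2}$ are irreducible and not proportional. For any $U_i'$ with the same $g_i$, the identity $U_{i1}U_{i2}'=U_{i2}U_{i1}'$ then forces $U_i'$ to be a multiple of $U_i$. Thus almost every game is identifiable. Finally, in almost every game all Nash equilibria are proper [21, Ch. 2]. ∎

### B. Estimation by small motions

To converge, the agents must estimate their equilibrium while moving less and less.

**Proposition 7.1 (Estimation):** *Fix an admissible selection $E$. For each $N$ there is a finite sequence of queries, all within $O(1/N)$ of the starting nominal strategies in the simplex, after which each locked agent holds an estimate $\hat E_i^N$. In every fixed game, $\hat E^N\to E(R)$, for any sequence of starting profiles and any permitted query errors.*

*Proof:* Choose finite interior sets $\mathcal Z_i\subset\Delta_i$ such that polynomials of degree at most two in each strategy are determined by their values on $\mathcal Z=\prod_i\mathcal Z_i$. Each agent rounds its starting strategy to a point $p_i\in\Delta_i$ with denominator $N$. Put

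$$p(z)=(1-1/N)p+z/N,\qquad\xi=N^{-2n-2}.$$

For any such polynomial $Q$, equivalence of norms and rescaling give

$$\sup|Q|\le CN^{2n}\max_{z\in\mathcal Z}|Q(p(z))|.$$

Apply this to $U_{ia}U'_{ia'}-U_{ia'}U'_{ia}$, for two games $R,R'$. Since payoffs lie in $[b,b+1]$, we obtain

$$\sup|g_i-g_i'|\le CN^{2n}\max_{z\in\mathcal Z}|g_i(p(z))-g_i'(p(z))|.\tag{7}$$

First, the agents query every $p(z)$, in a fixed order and with accuracy $\xi$. Each records its table of answers.

Next, they communicate. Fix $z_j^0\in\mathcal Z_j$. For agent $j$ to send a bit, the queries are repeated. To send 0, it behaves as before. To send 1, it uses $z_j^0$ throughout. Agent $i$ reads 1 exactly when some answer differs from its table by more than $2\xi$.

A 0 is always read as 0. If $j$ does not influence $i$, every bit is read as 0. If $j$ does influence $i$, apply (7) to the game obtained by freezing $j$'s strategy. The left side has a positive lower bound, depending only on $R$. For large $N$, some exact answer therefore changes by more than $4\xi$, and a 1 is read correctly.

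Each agent forms a report containing its index, its point $p_i$, and its table rounded to accuracy $\xi$. These reports have a bounded length that is known in advance. In $n$ rounds, the agents take turns sending all reports they hold, prefixing each with a 1. For large $N$, agent $i$ ends with exactly the reports of $\mathcal N_i$.

It chooses a game $\hat R$ that matches these tables within $2\xi$, using arbitrary base points for agents outside $\mathcal N_i$. The true game is one such choice. By (7), $|\hat g_j-g_j|\le C/N^2$ for $j\in\mathcal N_i$.

For $J\subseteq\mathcal I$, let $\Phi_J(R)$ list the ratios $U_{ja}(z)/U_{j1}(z)$, over $j\in J$, $a\in\mathcal A_j$ and $z\in\mathcal Z$. These ratios determine $(g_j)_{j\in J}$. On games with $\mathcal N_i=J$, we can thus write $E_i=\psi\circ\Phi_J$, with $\psi$ semialgebraic. Write the domain of $\psi$ as a union of compact sets $X_1,X_2,\dots$, on each of which $\psi$ is continuous.

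Agent $i$ finds the first $X_t$ containing a point within $1/N$ of $\Phi_J(\hat R)$, and outputs $\psi$ at such a point. If any step of the procedure is impossible, it outputs $o_i$.

For large $N$, the chosen set is the first one containing $\Phi_J(R)$, because each earlier set lies at positive distance from that point. Continuity on this set gives $\hat E_i^N\to E_i(R)$. ∎

## VIII. CONVERGENCE OF THE PERTURBED DYNAMICS

### A. Convergence in every game

**Theorem 8.1 (Exact convergence):** *Fix $n$, $(m_i)$, $\lambda$, $\nu$ and $b$ as in Assumption 3.1, and an admissible selection $E$. There is a time-invariant local perturbation $S$ such that, for every game and noise law of this format, and for Lebesgue-almost every initial state, recursion (1) satisfies*

$$\mathbb P\Big[\lim_{k\to\infty}x(k)=\lim_{k\to\infty}\sigma(k)=E(R)\Big]=1.$$

*In particular, $S$ can be chosen so that the limit is a proper equilibrium in every game, and is Pareto undominated among Nash equilibria in almost every game. The exceptional set of initial states may depend on the game and the noise law.*

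*Proof:* Build a thin schedule in epochs $N=1,2,\dots$, starting with no sites. At the start of epoch $N$, all sites have a common authority of at most $\tau_0M^{-n-1}/N$. The epoch has three parts.

1. Apply Proposition 6.1.
2. Make the queries of Proposition 7.1.
3. Using Proposition 5.1, travel along a segment to $(1-1/N)\hat E_i^N+o_i/N$, and lower the authority as required for the next epoch.

Every operation is prescribed for all relevant sites, whether occupied or not. The schedule therefore does not depend on the game.

Start the scheduled process at any $K_j$, from any interior state. Almost surely, no exceptional event occurs in sufficiently late epochs. In each such epoch the repair locks all agents, so $\hat E^N\to E(R)$.

From the second such epoch onward, the agents already start locked. The repair then leaves their nominal strategies unchanged. By (6), $\sigma_i(k)$ stays within $O(1/N)$ of the segment from $\hat E_i^{N-1}$ to $\hat E_i^N$ throughout epoch $N$. Hence $\sigma(k)\to E(R)$.

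Proposition 4.1 replaces the schedule by a time-invariant $S$, and Lemma 4.3 gives convergence of $x(k)$. Lemma 7.1 supplies the proper selection. ∎

### B. Necessity of irregular perturbations

**Theorem 8.2 (Obstructions):** *Let $n=2$, $m_1=m_2\ge2$, $b>1$ and $\epsilon(k_0)(b+1)\le1/2$. Let $S$ be any local perturbation. There is a noise-free game with payoffs in $[b,b+1]$, and a residual set of initial states, from which $\sigma(k)$ fails with positive probability to converge to a Nash equilibrium. If $S$ is continuous almost everywhere, the same holds with a set of full measure in place of a residual set.*

*Proof:* Every interior profile $p$ is the unique equilibrium of a game of the form

$$R_1(a,a')=b+\mathbf 1_{a=a'}\frac{c}{p_{2a}},\qquad R_2(a,a')=b+1-\mathbf 1_{a=a'}\frac{c}{p_{1a}},$$

with $c>0$ small. Indeed, if agent 1 omitted some actions, agent 2 would use only those, and agent 1 would deviate. Thus agent 1 has full support, and the indifference conditions give $p$.

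A Borel map has a continuous restriction to some dense $G_\delta$ set [23, Theorem 8.38]. Choose such a set $X$ of interior profiles for $S$. Under the second hypothesis, let $X$ instead be the set of interior continuity points.

In a fixed noise-free game there are countably many finite action histories. Each maps the initial state to the current state by an invertible affine map. Hence, for a residual set of initial states, or a set of full measure respectively, every reachable state lies in $X$. Consider these initial states.

Suppose $S(p)\ne p$ for some $p\in X$, and use the game above. If $\sigma(k)\to p$, then almost surely $x(k)\to p$, by the proof of Lemma 4.3. This gives $\sigma(k)=S(x(k))\to S(p)$, a contradiction.

Otherwise $S$ is the identity on $X$, and the process is unperturbed. Take any of the games above. Along constant play of a profile $\alpha$,

$$1-x_{i\alpha_i}(k)\le\exp\Big(-b\sum_{j=k_0}^{k-1}\epsilon(j)\Big).$$

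The right side is summable because $b>1$. As in [1, Proposition 6.1], constant play therefore has positive probability. It prevents convergence to the interior equilibrium. ∎

## IX. CONCLUSIONS

With at least three actions per agent and a large payoff baseline, an arbitrarily small local perturbation makes the reward-inaction scheme converge to an exact proper equilibrium in every finite game. Convergence is almost sure from almost every initial state. In this sense, the locality introduced in [1] is no obstacle to equilibrium learning. In the two-agent setting of Theorem 8.2, continuity is an obstacle, and every Borel perturbation fails in some game from a topologically generic initial state.

The construction uses extremely long waits. We have not determined whether a useful rate is possible, whether the large baseline can be removed, or whether two actions suffice without duplication.
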